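# A Converse to the Subdifferential Formula for the Eigenvalues of a Real Symmetric Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiriart-Urruty and Lewis showed that the Clarke and Michel-Penot subdifferentials of the $m$th largest eigenvalue $\lambda_m$ are faces of the set of positive semidefinite matrices of trace one. We prove a converse. Let $f$ be locally Lipschitz and directionally differentiable on the space of real symmetric matrices. If all its Clarke subdifferentials, or all its Michel-Penot subdifferentials, are such faces, then $f(A)=\lambda_m(V^TAV+B)$ for some index $m$, symmetric matrix $B$ and matrix $V$ with orthonormal columns. On an open set the same conclusion holds near each point of nondifferentiability. Directional differentiability cannot be omitted. The proof rests on a Liouville theorem for Lipschitz functions whose gradient is a rank-one orthogonal projection outside a closed set of zero codimension-one Hausdorff measure.

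**Keywords:** eigenvalue, nonsmooth analysis, Clarke subdifferential, Michel-Penot subdifferential, eikonal equation, rigidity

## 1. Introduction

The eigenvalues of a symmetric matrix are nonsmooth in a very particular way. Hiriart-Urruty and Lewis [6] proved that the Clarke and Michel-Penot subdifferentials of $\lambda_m$ at a matrix $A$ both equal
$$\operatorname{conv}\{xx^T : x\in E,\ \|x\|=1\},$$
where $E$ is the eigenspace of $\lambda_m(A)$. As $E$ ranges over the nonzero subspaces, these sets are exactly the nonempty faces of the *spectraplex*, the set of positive semidefinite matrices of trace one. The formula has since been extended to Jordan algebras [11] and to self-adjoint operators [15], and it is used in Morse theory and spectral geometry [1, 14].

In this paper we ask the opposite question: *which functions have only faces of the spectraplex as subdifferentials?* The condition does not say which face belongs to which matrix, and it involves no eigenvectors, convexity, homogeneity or symmetry. Besides $\lambda_m$ itself, it is satisfied by the functions obtained by compressing the matrix to a subspace and adding a fixed matrix before taking an eigenvalue.

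We show that, among directionally differentiable, locally Lipschitz functions on the whole space of real symmetric matrices, there are no other examples (Theorem 5.5). Either subdifferential may be used. The result has a local form, with a constant independent of the dimension. If such a function is given only on a ball, and is not differentiable at the centre, then it is exactly an eigenvalue function on the concentric ball of one twentieth the radius. As an application we obtain a converse to the von Neumann-Wigner noncrossing rule (Corollary 6.2).

The proof has two parts. Section 4 classifies the functions whose gradient is a rank-one projection outside a small closed set. For $2\times2$ matrices this is known from the theory of the planar eikonal equation [3, 8]. We reach larger matrices by slicing level sets along $2\times2$ blocks. Section 5 uses this classification, together with the formula of [6], to show that the subdifferential hypothesis forces the exceptional set to be small.

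## 2. Subdifferentials

Let $f$ be a locally Lipschitz function on an open subset of a Euclidean space. We call $f$ *directionally differentiable* if the limit $f'(x;d)=\lim_{t\downarrow0}(f(x+td)-f(x))/t$ exists for all $x$ and $d$. The *Clarke subdifferential* $\partial^{\rm cl}f(x)$ and the *Michel-Penot subdifferential* $\partial^\diamond f(x)$ are the nonempty compact convex sets with respective support functions
$$f^\circ(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}t,\qquad f^\diamond(x;d)=\sup_y\limsup_{t\downarrow0}\frac{f(x+ty+td)-f(x+ty)}t .$$

We use the following standard facts [4, 13]. The inclusion $\partial^\diamond f(x)\subset\partial^{\rm cl}f(x)$ always holds. The multifunction $\partial^{\rm cl}f$ is upper semicontinuous, and $\partial^{\rm cl}f(x)$ is the convex hull of the limits of gradients $\nabla f(x_i)$ with $x_i\to x$. The set $\partial^\diamond f(x)$ is a singleton exactly when $f$ is differentiable at $x$, and it is then $\{\nabla f(x)\}$. For directionally differentiable $f$,
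$$f^\diamond(x;d)=\sup_y\{f'(x;y+d)-f'(x;y)\}. \tag{2.1}$$

*Small sets*

We write $\mathcal H^s$ for $s$-dimensional Hausdorff measure. Eilenberg's inequality [12, Theorem 7.7] says in particular that, for a Lipschitz map $\Phi:Z\to\mathbf R^j$ and $s\ge j$,
$$\mathcal H^s(Z)=0\ \Longrightarrow\ \mathcal H^{s-j}\big(\Phi^{-1}(y)\big)=0\ \text{ for almost all } y . \tag{2.2}$$
Suppose $Z$ is a relatively closed $\mathcal H^{d-1}$-null subset of an open convex set $U\subset\mathbf R^d$. By (2.2), almost every line with a given direction misses $Z$. Hence every closed segment in $U$ has arbitrarily small translates missing $Z$, and $U\setminus Z$ is dense in $U$ and connected.

*The eikonal equation*

**Theorem 2.3** ([3, Lemma 2.2], [7, Theorem 1 and Lemma 2]). *If $u$ is differentiable on an open subset of a Euclidean space and $\|\nabla u\|\equiv1$, then $\nabla u$ is locally Lipschitz. Moreover, for each $y$ we have $\nabla u(y+t\nabla u(y))=\nabla u(y)$ for all small $|t|$.*

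The next lemma is a variant of results in [3, 8]. We prove the form we need. The key inequality (2.5) is the ordering principle of Jabin, Otto and Perthame [8].

**Lemma 2.4.** *Let $\mathcal D=\{y\in\mathbf R^2:\|y\|<r\}$, and let $Y\subset\mathcal D$ be relatively closed with $\mathcal H^1(Y)=0$. Suppose $\tau$ is differentiable on $\mathcal D\setminus Y$ with $\|\nabla\tau\|\equiv1$. Then one of the following holds throughout $\mathcal D\setminus Y$:*

(a) $\tau(y)=t_0\pm\|y-z\|$, *for a fixed real $t_0$, point $z$ and sign;*

(b) $\displaystyle\limsup_{y'\to y}\frac{\|\nabla\tau(y')-\nabla\tau(y)\|}{\|y'-y\|}\le\frac1{r-\|y\|}$.

**Proof:** Put $\nu=\nabla\tau$ and $\ell_y=y+\mathbf R\nu(y)$. On a segment $[y,z]$ missing $Y$, the points where $\nu$ is parallel to $z-y$ form a relatively open and closed set, by Theorem 2.3. Hence
$$\det(\nu(y),z-y)\,\det(\nu(z),z-y)\ge0. \tag{2.5}$$
By translating segments, we see that (2.5) holds for all $y,z\in\mathcal D\setminus Y$. If $z\ne y$ lies on $\ell_y$, small perturbations of $z$ give the first factor either sign. The second factor must therefore vanish, so $\ell_z=\ell_y$. Thus two distinct lines of the family can meet in $\mathcal D$ only at a point of $Y$.

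Suppose no two of them meet in $\mathcal D$. If $\ell_y$ and $\ell_{y'}$ cross at $z$ with angle $\alpha$, then
$$(r-\|y\|)\sin\alpha\le\|z-y\|\sin\alpha=\operatorname{dist}(y,\ell_{y'})\le\|y-y'\|.$$
Since $\nu$ is continuous, this gives (b).

Suppose instead that two distinct lines meet at $z\in Y$. The set of $y$ with $z\in\ell_y$ is nonempty and closed in $\mathcal D\setminus Y$. To see that it is open, take such a point $y$, and let $\ell$ be one of the two given lines that differs from $\ell_y$. For $y'$ in a small disc about $y$, the point $\ell_{y'}\cap\ell$ depends continuously on $y'$ and lies in $Y$. Since $Y$ is totally disconnected, this point is always $z$. By connectedness, every $\ell_y$ passes through $z$, and $\nu(y)=\pm(y-z)/\|y-z\|$ with a fixed sign. This gives (a). □

## 3. Eigenvalues

Fix $n\ge2$. The space $\mathbf S^n$ of real symmetric matrices has dimension $N=n(n+1)/2$ and inner product $\langle A,H\rangle=\operatorname{tr}AH$. Its open balls are denoted by $\mathcal B(A,\rho)$, and Hessians carry the induced operator norm. For a nonzero subspace $E\subset\mathbf R^n$, put
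$$\mathcal P=\{xx^T:\|x\|=1\},\qquad \Delta(E)=\operatorname{conv}\{xx^T:x\in E,\ \|x\|=1\}.$$
By a *face* we mean a set $\Delta(E)$. A face is either a single point of $\mathcal P$, or it has dimension at least $2$ and diameter $\sqrt2$.

An *eigenvalue function* on $\mathbf S^n$ is a function
$$g(A)=\lambda_m(V^TAV+B), \tag{3.1}$$
where $1\le m\le k\le n$, the matrix $B$ lies in $\mathbf S^k$, and $V$ is an $n\times k$ matrix with $V^TV=I$. Write $\mathbf E_m(X)$ for the eigenspace of $\lambda_m(X)$. The affine map inside (3.1) is surjective, so [6, Theorems 3.3 and 5.3] show that $g$ is directionally differentiable and
$$\partial^\diamond g(A)=\partial^{\rm cl}g(A)=\Delta\big(V\,\mathbf E_m(V^TAV+B)\big). \tag{3.2}$$

Define the *gap* $\gamma_g(A)=\min_{j\ne m}|\lambda_j-\lambda_m|$, where the eigenvalues are those of $V^TAV+B$. It is $+\infty$ if $k=1$, and otherwise it is $2$-Lipschitz. The closed semialgebraic set $\{\gamma_g=0\}$ has codimension at least two [16], so it is $\mathcal H^{N-1}$-null. Off this set $g$ is analytic. In particular, two eigenvalue functions that agree on a nonempty open set agree everywhere.

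Where $\gamma_g>0$, the second-order perturbation formula [9] reads
$$\nabla^2g(A)[H,H]=2\sum_{j\ne m}\frac{(x_j^THx_m)^2}{\lambda_m-\lambda_j},$$
where the $x_j$ are the images under $V$ of orthonormal eigenvectors. The matrices $(x_jx_m^T+x_mx_j^T)/\sqrt2$ are orthonormal, so
$$\|\nabla^2g(A)\|=1/\gamma_g(A). \tag{3.3}$$

Now let $f$ be any locally Lipschitz function on an open set $\Omega\subset\mathbf S^n$. Call a point *ordinary* if, throughout some neighbourhood of it, $f$ is differentiable with $\nabla f\in\mathcal P$. The other points form a relatively closed set $Z_f$. We call $f$ *crease-free* if $\mathcal H^{N-1}(Z_f)=0$.

Eigenvalue functions are crease-free. Any crease-free function on a ball has its gradient in $\mathcal P$ almost everywhere. Hence, for arguments in the ball,
$$f(A+tI)=f(A)+t,\qquad f(A+H)\ge f(A)\ \text{ if } H\succeq0 . \tag{3.4}$$

**Lemma 3.5.** *The gradient $\nabla f$ is locally Lipschitz on $\Omega\setminus Z_f$. Let $A$ be ordinary, with $\nabla f(A)=xx^T$.*

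(a) *If $f$ is twice differentiable at $A$, there is a quadratic form $q$ on $x^\perp$ such that*
$$\nabla^2f(A)[H,H]=2q\big((I-xx^T)Hx\big)\ \text{ for all } H,\qquad \|\nabla^2f(A)\|=\max_{\|y\|=1}|q(y)|.$$

(b) *If $Hx=0$ and the segment $[A,A+H]$ consists of ordinary points, then $f$ and $\nabla f$ are constant on it.*

**Proof:** Elements of $\mathcal P$ have norm one, so the first claim follows from Theorem 2.3.

(a) The Hessian is self-adjoint, and its range lies in the tangent space $T=\{xy^T+yx^T:y\perp x\}$ to $\mathcal P$. It therefore vanishes on $T^\perp$. The projection of $H$ onto $T$ is $xy^T+yx^T$ with $y=(I-xx^T)Hx$, and its squared norm is $2\|y\|^2$. Both formulas follow.

(b) Consider the locally Lipschitz vector field
$$\Xi(X)=(I-\nabla f(X))\,H\,(I-\nabla f(X))$$
on $\Omega\setminus Z_f$. By Rademacher's theorem and the proof of (a), $\nabla^2f(X)\,\Xi(X)=0$ almost everywhere. The flow maps of $\Xi$ are locally bi-Lipschitz, so they preserve null sets. By Fubini's theorem, $\nabla f$ is constant along the trajectory through almost every point, and by continuity it is constant along every trajectory. Thus the trajectory starting at $A$ is $A+tH$. Along it $f$ has derivative $x^THx=0$. □

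## 4. Rigidity from gradients

At an ordinary point $A$ define
$$\kappa_f(A)=\lim_{\epsilon\downarrow0}\ \sup\{\|\nabla^2f(X)\| : \|X-A\|<\epsilon,\ \nabla^2f(X)\text{ exists}\}.$$
Our central observation is that a crease-free function can be strongly curved only where it is an eigenvalue function.

**Proposition 4.1.** *Suppose $f$ is crease-free on $\mathcal B(A_0,\rho)$, the point $A_0$ is ordinary, and $\kappa_f(A_0)>2/\rho$. Then $f$ agrees near $A_0$ with an eigenvalue function $g$ satisfying $\gamma_g(A_0)>0$.*

**Proof:** The statement is invariant under translations, orthogonal similarities and the addition of constants to $f$. So assume $A_0=0$, $f(0)=0$ and $\nabla f(0)=ee^T$, where $e$ is the first standard basis vector. Put $Z=Z_f$ and $\Sigma=\{f=0\}$, and write
$$[a,b,C]=\begin{pmatrix}a&b^T\\ b&C\end{pmatrix}\qquad(a\in\mathbf R,\ b\in\mathbf R^{n-1},\ C\in\mathbf S^{n-1}).$$

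By the implicit function theorem, a neighbourhood of $0$ in $\Sigma$ consists of the matrices
$$X(b,C)=[w(b,C),b,C]\qquad(b\in Q,\ C\in Q'),$$
where $Q$ and $Q'$ are open balls about the origin and $w$ is $C^1$. Set $\delta=1/30$. Shrinking the balls, we may assume that each $X(b,C)$ is ordinary, has norm less than $\delta\rho$, and has gradient $xx^T$ with $x$ parallel to $(1,p)$, where $p=p(b,C)$ satisfies $\|p\|<\delta$. The map $p$ is locally Lipschitz, and implicit differentiation gives
$$\nabla_bw=-2p. \tag{4.2}$$

*Step 1. For all $(b,C)\in Q\times Q'$ and unit vectors $v\in\mathbf R^{n-1}$, the function $\omega(s)=w(b+sv,C)$, on the interval where $b+sv\in Q$, either is a polynomial of degree at most two or has a $(4/\rho)$-Lipschitz derivative.*

Fix $v$. Each alternative is preserved under limits of $(b,C)$, so it suffices to treat almost every $(b,C)$. Identify $v$ with $(0,v)\in\mathbf R^n$. Let $\Pi=ee^T+vv^T$, and let $\mathbf T$ be the three-dimensional space of symmetric matrices with range in $\operatorname{span}\{e,v\}$. A *slice* is the intersection of $\mathcal B(0,\rho)$ with a coset of $\mathbf T$.

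By (2.2), the set $Z\cap\{f=t\}$ is $\mathcal H^{N-2}$-null for almost every $t$. By (3.4), translation by $tI$ carries any given compact part of $Z\cap\Sigma$ into this set when $t$ is small. Hence $\mathcal H^{N-2}(Z\cap\Sigma)=0$. Applying (2.2) to the projection onto $\mathbf T^\perp$, we find that almost every slice $M$ satisfies
$$\mathcal H^2(Z\cap M)=0,\qquad \mathcal H^1(Z\cap\Sigma\cap M)=0. \tag{4.3}$$
(If $n=2$ there is only one slice, and it satisfies (4.3).) Since $ee^T\in\mathbf T$, the coset containing $X(b,C)$ depends linearly and surjectively on $(b,C)$. We may therefore assume (4.3) for the slice $M$ through $X_0=X(b,C)$.

The set $M\setminus Z$ is connected. The points in it whose gradient $xx^T$ has $\Pi x=0$ form a closed subset, which is also open by Lemma 3.5(b). This subset omits $X_0$, so it is empty. Thus
$$\langle\nabla f,\Pi\rangle=\|\Pi x\|^2>0\quad\text{on } M\setminus Z. \tag{4.4}$$

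Put $r=\rho/3$. For $y\in\mathbf R^2$ with $\|y\|<r$, and for $|t|<r$, the matrix
$$\Psi(y,t)=X_0+y_1(ee^T-vv^T)+y_2(ev^T+ve^T)+t\Pi$$
lies in $M$. It satisfies $(t-\|y\|)\Pi\preceq\Psi(y,t)-X_0\preceq(t+\|y\|)\Pi$. By (3.4), and by (4.4) at $X_0$, the function $t\mapsto f(\Psi(y,t))$ is nondecreasing, positive for $t>\|y\|$, and negative for $t<-\|y\|$. It cannot vanish on a nondegenerate interval: by (4.3) the corresponding segment would contain an ordinary point, contradicting (4.4). So it has a unique zero $\tau(y)$, and $\tau$ is continuous.

The set $Y=\{y:\Psi(y,\tau(y))\in Z\}$ is relatively closed, and it is $\mathcal H^1$-null by (4.3). Off $Y$ the implicit function theorem gives
$$\nabla\tau=-(\cos2\theta,\sin2\theta),\quad\text{where } \Pi x \text{ is parallel to } (\cos\theta)e+(\sin\theta)v .$$
Hence Lemma 2.4 applies to $\tau$.

Put $\eta(s)=(\omega(s)-\omega(0))/2$ and $y(s)=(\eta(s),s)$. Then
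$$X(b+sv,C)=\Psi(y(s),\eta(s)),\qquad\|y(s)\|<2\delta\rho .$$
It follows that $y(s)\notin Y$ and $\tau(y(s))=\eta(s)$.

In case (a) of Lemma 2.4 we have $(\eta-t_0)^2=(\eta-z_1)^2+(s-z_2)^2$, that is,
$$2(z_1-t_0)\,\eta(s)=(s-z_2)^2+z_1^2-t_0^2 .$$
The right-hand side is not identically zero, so $z_1\ne t_0$ and $\omega$ is quadratic.

In case (b), choose $\theta(s)\in(-\pi/2,\pi/2)$. By (4.2), $\eta'=-v^Tp=-\tan\theta$, so $|\tan\theta|<\delta$. Almost everywhere we then have
$$|\omega''|=2|\theta'|(1+\tan^2\theta)\le\frac{\|y'\|(1+\delta^2)}{r-2\delta\rho}\le\frac{15(1+\delta^2)^{3/2}}{4\rho}<\frac4\rho .$$
This completes Step 1.

*Step 2. For each $C\in Q'$, either $w(\cdot,C)$ is a polynomial of degree at most two on $Q$, or $\omega'$ is $(4/\rho)$-Lipschitz for all $b$ and $v$.*

Call $(b,v)$ *steep* if $\omega'$ is not $(4/\rho)$-Lipschitz. This is an open condition. By Step 1, it means that $\omega$ is quadratic with $|\omega''|>4/\rho$. Let $O$ be the open set of points $b$ having a steep direction, and suppose it is nonempty.

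Near any point of $O$, the distribution $\partial_v^3w(\cdot,C)$ vanishes for all $v$ in an open cone. A cubic form vanishing on an open set is zero, so all third derivatives of $w(\cdot,C)$ vanish there. Thus $w(\cdot,C)$ is a single polynomial on any component $O'$ of $O$, with constant Hessian $S$.

For $b\in O'$, the pair $(b,v)$ is steep exactly when $|v^TSv|>4/\rho$. These directions form a nonempty open set independent of $b$, so they include a basis. A chord of $Q$ that meets $O'$ and is parallel to a basis vector lies wholly in $O$, and hence in $O'$. Any two points of $Q$ are joined in $Q$ by a polygonal path with edges parallel to basis vectors. Therefore $O'=Q$.

*Step 3. The function $w(\cdot,0)$ is a polynomial of degree at most two.*

Suppose not. Limits of such polynomials are again such polynomials, so the second alternative of Step 2 holds for all small $C$. Let $X$ be a point of twice differentiability near $0$. Subtracting $f(X)I$ does not change the Hessian, so we may assume $X=X(b,C)$. For a unit vector $v$ we have
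$$X(b+sv,C)=X+sH+\epsilon(s)ee^T,\qquad H=[-2p^Tv,v,0],\qquad|\epsilon(s)|\le2s^2/\rho .$$
Since $f$ vanishes along this curve and $x^THx=0$, a second-order expansion gives
$$0=\epsilon(s)(e^Tx)^2+\tfrac12s^2\,\nabla^2f(X)[H,H]+o(s^2).$$
In the notation of Lemma 3.5(a), it follows that $|q((I-xx^T)Hx)|\le2/\rho$. As $X\to0$, the linear map $v\mapsto(I-xx^T)Hx$ from $\mathbf R^{n-1}$ to $x^\perp$ converges to the isometry $v\mapsto(0,v)$. Hence $\kappa_f(0)\le2/\rho$, contrary to our hypothesis.

*Step 4. Construction of $g$.*

By Step 3 and (4.2), $w(b,0)=b^TRb$ and $p(b,0)=-Rb$ for some $R\in\mathbf S^{n-1}$. Write $R=W\Lambda^{-1}W^T$, where $W$ has orthonormal columns and $\Lambda$ is diagonal and invertible. (Both are empty if $R=0$.) Define $g$ by (3.1), with
$$V=\begin{pmatrix}1&0\\0&W\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\0&\Lambda\end{pmatrix},$$
and with $m-1$ equal to the number of positive entries of $\Lambda$. Then $g(0)=0$, $\gamma_g(0)>0$ and $\nabla g(0)=ee^T$. A Schur complement shows that, for small $a$ and $b$, we have $g([a,b,0])=0$ exactly when $a=b^TRb$. So $f$ and $g$ give rise to the same functions $w(\cdot,0)$ and $p(\cdot,0)$ near the origin.

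With $p=-Rb$, consider the polynomial map
$$\Theta(t,b,C)=[b^TRb,b,0]+[p^TCp,-Cp,C]+tI .$$
The middle term annihilates the vector $(1,p)$. Lemma 3.5(b) and (3.4) therefore give $f\circ\Theta=t=g\circ\Theta$ near the origin. The derivative of $\Theta$ at the origin is $(t,b,C)\mapsto[t,b,C+tI]$, which is invertible. Hence $f=g$ near $0$. □

**Theorem 4.5 (Local dichotomy).** *If $f$ is crease-free on $\mathcal B(A_0,\rho)$, then on $\mathcal B(A_0,\rho/20)$ it either is differentiable with a $(5/\rho)$-Lipschitz gradient or coincides with an eigenvalue function.*

**Proof:** Put $U=\mathcal B(A_0,\rho/20)$. Suppose first that $\kappa_f\le5/\rho$ on $U\setminus Z_f$. Then $\nabla f$ is $(5/\rho)$-Lipschitz on every ball in $U\setminus Z_f$, and hence on every segment in that set. By translating segments, we see that it is $(5/\rho)$-Lipschitz on all of $U\setminus Z_f$, so it extends to $U$ with the same constant. A Lipschitz function whose gradient agrees almost everywhere with a continuous map is $C^1$. This gives the first alternative.

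Suppose instead that $\kappa_f(A_1)>5/\rho$ for some $A_1\in U\setminus Z_f$. Proposition 4.1, used with radius $19\rho/20$, applies at every ordinary point of $U$ where $\kappa_f>40/(19\rho)$. In particular, $f$ agrees near $A_1$ with an eigenvalue function $g$, and $\gamma_g(A_1)<\rho/5$ by (3.3). Since $\gamma_g$ is $2$-Lipschitz, $\gamma_g<2\rho/5$ throughout $U$.

The set $U'=U\setminus(Z_f\cup\{\gamma_g=0\})$ is connected and dense in $U$. Its points near which $f=g$ form a nonempty open subset. If $A\in U'$ is a limit of such points, then
$$\kappa_f(A)\ge\frac1{\gamma_g(A)}>\frac5{2\rho}>\frac{40}{19\rho}.$$
By Proposition 4.1, $f$ is analytic near $A$. So is $g$, and hence $f=g$ near $A$. Thus $f=g$ on $U'$, and by continuity on $U$. □

**Corollary 4.6 (Liouville theorem).** *Every crease-free function on $\mathbf S^n$ is an eigenvalue function.*

**Proof:** Apply Theorem 4.5 at the origin and let $\rho\to\infty$. If the first alternative holds for arbitrarily large $\rho$, the gradient is a constant $xx^T$. Then $f(A)=x^TAx+f(0)$, which is (3.1) with $k=1$. Otherwise $f$ equals an eigenvalue function on every ball about the origin. These functions all agree near $0$, so they are the same function. □

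## 5. Rigidity from subdifferentials

A hypothesis on the shape of the subdifferentials gives no immediate bound on the size of $Z_f$. We obtain one in three steps.

- Use Theorem 4.5 to control limits of gradients of crease-free functions.
- If $Z_f$ is large, use Baire's theorem to find a point where it is locally large and the two subdifferentials agree.
- Show that $Z_f$ is in fact small near that point.

**Lemma 5.1.** *Suppose the functions $h_i$ are crease-free on $\mathcal B(0,1)$, vanish at $0$, are differentiable at $0$, and converge uniformly to $h$. If $\nabla h_i(0)\to P$, then $P\in\partial^{\rm cl}h(0)$.*

**Proof:** Passing to a subsequence, we may assume that the same alternative of Theorem 4.5 holds for every $i$. If it is the first, the Arzelà-Ascoli theorem gives $P=\nabla h(0)$.

Otherwise we may assume that $h_i(H)=\lambda_m(V_i^THV_i+B_i)$ on $\mathcal B(0,1/20)$, with $k$ and $m$ fixed, and with each $B_i$ diagonal with nonincreasing entries. The $m$th entry of $B_i$ is zero. By (3.2), $\nabla h_i(0)=x_ix_i^T$, where $x_i$ is the $m$th column of $V_i$.

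We may also assume that $V_i$ converges and that each entry of $B_i$ converges in $[-\infty,+\infty]$. Let $j$ be the number of entries tending to $+\infty$. Form $B$ from the finite limits, and $V$ from the limits of the corresponding columns.

Fix $H$, and a real $\mu$ that is not an eigenvalue of $V^THV+B$. In the matrix $V_i^THV_i+B_i-\mu I$, consider the principal submatrix corresponding to the infinite limits. For large $i$ it is invertible with exactly $j$ positive eigenvalues, and its inverse tends to zero. Its Schur complement therefore tends to $V^THV+B-\mu I$. By additivity of inertia, $V_i^THV_i+B_i$ eventually has exactly $j$ more eigenvalues above $\mu$ than $V^THV+B$ has. Consequently
$$h(H)=\lambda_{m-j}(V^THV+B)\quad\text{near } 0 .$$
The limit $x$ of the vectors $x_i$ lies in $V\,\mathbf E_{m-j}(B)$, so (3.2) gives $P=xx^T\in\partial^{\rm cl}h(0)$. □

**Theorem 5.2 (Absence of creases).** *Let $f$ be locally Lipschitz and directionally differentiable on an open set $\Omega\subset\mathbf S^n$. Suppose that for each $A\in\Omega$ there is a face $F(A)$ with*
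$$\partial^\diamond f(A)\subset F(A)\subset\partial^{\rm cl}f(A). \tag{5.3}$$
*Then $f$ is crease-free.*

**Proof:** All gradients of $f$ lie in the spectraplex, so $f$ is locally $1$-Lipschitz. Let $K$ be the set of points of $\Omega$ all of whose neighbourhoods meet $Z_f$ in positive $\mathcal H^{N-1}$ measure. Then $K$ is a relatively closed subset of $Z_f$, and $f$ is crease-free on $\Omega\setminus K$. Suppose $K$ is nonempty.

Choose an open ball $U_0$ that meets $K$ and has closure in $\Omega$, and put
$$f_{A,t}(H)=\frac{f(A+tH)-f(A)}t .$$
For each $A$, these functions converge to $f'(A;\cdot)$ uniformly on the unit ball as $t\downarrow0$. For positive integers $i$ and large $j$, define
$$K_{i,j}=\{A\in K\cap U_0 : |f_{A,s}-f_{A,t}|\le1/i \text{ on the unit ball, for all } s,t\in(0,1/j]\}.$$
For each $i$, these sets form a countable closed cover of the locally compact space $K\cap U_0$. By Baire's theorem there is a point $A_0$ that lies, for every $i$, in the relative interior of some $K_{i,j}$.

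Put $\varphi=f'(A_0;\cdot)$. For such $i$ and $j$, for $A\in K$ near $A_0$, and for $t\le1/j$, we have on the unit ball
$$|f_{A,t}-\varphi|\le 2/i+|f_{A,1/j}-f_{A_0,1/j}| .$$
The last term tends uniformly to zero as $A\to A_0$. Rescaling $H$, we conclude that
$$f_{A,t}\to\varphi\ \text{ uniformly on bounded sets, as } t\downarrow0 \text{ and } A\to A_0 \text{ in } K. \tag{5.4}$$

We claim that $\partial^{\rm cl}f(A_0)=\partial^\diamond f(A_0)$. Formula (2.1) shows that $\varphi^\circ(D;\cdot)\le f^\diamond(A_0;\cdot)$, so $\partial^{\rm cl}\varphi(D)\subset\partial^\diamond f(A_0)$ for every $D$. It therefore suffices to show that, if $X_i\to A_0$ and $\nabla f(X_i)\to P$, then $P\in\partial^{\rm cl}\varphi(D)$ for some $D$.

If infinitely many $X_i$ lie in $K$, then (5.4) gives $\varphi=\langle P,\cdot\rangle$, and we are done. Otherwise, for large $i$, let $A_i$ be a nearest point of $K$ to $X_i$, and write $X_i=A_i+t_iD_i$ with $t_i>0$ and $\|D_i\|=1$. Then $A_i\to A_0$ and $t_i\to0$, and we may assume $D_i\to D$. The functions
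$$h_i=f_{X_i,t_i}=f_{A_i,t_i}(D_i+\cdot)-f_{A_i,t_i}(D_i)$$
are crease-free on $\mathcal B(0,1)$. By (5.4) they converge uniformly to $\varphi(D+\cdot)-\varphi(D)$. Lemma 5.1 now proves the claim.

Both subdifferentials at $A_0$ therefore equal $F(A_0)$. Suppose this face is a single point. By upper semicontinuity, $\partial^{\rm cl}f(A)$ has diameter less than $\sqrt2$ for all $A$ near $A_0$. By (5.3), $F(A)$ and $\partial^\diamond f(A)$ then reduce to a single point of $\mathcal P$. So $A_0$ is ordinary, contradicting $K\subset Z_f$.

Hence $\dim F(A_0)\ge2$, and the subspace
$$L=\{D:\langle\cdot,D\rangle\text{ is constant on } F(A_0)\}$$
has dimension at most $N-2$. Let $A_i\ne A_i'$ be points of $K$ tending to $A_0$. Write $A_i'=A_i+t_iD_i$ with $t_i>0$ and $\|D_i\|=1$, and suppose $D_i\to D$. Applying (5.4) to the identity
$$f_{A_i,t_i}(H+D_i)=f_{A_i',t_i}(H)+f_{A_i,t_i}(D_i)$$
gives $\varphi(H+D)=\varphi(H)+\varphi(D)$ for all $H$. By (2.1), $f^\diamond(A_0;\pm D)=\pm\varphi(D)$, so $D\in L$.

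Let $\pi$ be the orthogonal projection onto $L$. By compactness of the unit sphere, $A_0$ has a neighbourhood $U$ such that
$$\|\pi(A'-A)\|\ge\tfrac12\|A'-A\|\quad\text{for all } A,A'\in K\cap U .$$
Thus $K\cap U$ is a Lipschitz image of a subset of $L$, and so it is $\mathcal H^{N-1}$-null. The set $Z_f\setminus K$ is also null. Hence $\mathcal H^{N-1}(Z_f\cap U)=0$, contradicting $A_0\in K$. □

We can now assemble the characterization.

**Theorem 5.5 (Characterization of eigenvalues).** *For a locally Lipschitz function $f:\mathbf S^n\to\mathbf R$, the following are equivalent:*

(i) *$f(A)=\lambda_m(V^TAV+B)$ for all $A$, with $m$, $V$ and $B$ as in (3.1);*

(ii) *$f$ is directionally differentiable, and $\partial^\diamond f(A)$ is a face of the spectraplex for every $A$;*

(iii) *$f$ is directionally differentiable, and $\partial^{\rm cl}f(A)$ is a face of the spectraplex for every $A$;*

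(iv) *outside some closed $\mathcal H^{N-1}$-null set, $f$ is differentiable and $\nabla f$ is a rank-one orthogonal projection.*

*The only such functions that vanish at $0$ and have the whole spectraplex as subdifferential there are $\lambda_1,\dots,\lambda_n$.*

**Proof:** Formula (3.2) shows that (i) implies (ii) and (iii). Each of these implies (5.3), and hence (iv) by Theorem 5.2. Corollary 4.6 shows that (iv) implies (i). For the last assertion, (3.2) forces $V$ to be orthogonal and $B$ to be a multiple of the identity. The condition $f(0)=0$ then gives $B=0$. □

Theorems 4.5 and 5.2 also give the following local statement.

**Corollary 5.6 (Local form).** *Suppose $f$ satisfies the hypotheses of Theorem 5.2 on $\mathcal B(A_0,\rho)$ and is not differentiable at $A_0$. Then $f$ coincides with an eigenvalue function on $\mathcal B(A_0,\rho/20)$.*

## 6. Comparison with earlier results

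The implications from (i) to (ii) and (iii) are due to Hiriart-Urruty and Lewis [6], who credit the Clarke formula to Cox and Overton; see also [10]. That work and its extensions [11, 14, 15] start from an eigenvalue and compute its subdifferentials. We know of no earlier result in the converse direction.

The closest antecedents of Section 4 concern the eikonal equation. For $u:\mathbf R^2\to\mathbf R$, consider
$$f(A)=\frac{a_{11}+a_{22}}2+u\Big(\frac{a_{11}-a_{22}}2,\ a_{12}\Big). \tag{6.1}$$
The subdifferentials of $f$ are the images of those of $u$ under the map
$$\xi\mapsto\frac12\begin{pmatrix}1+\xi_1&\xi_2\\ \xi_2&1-\xi_1\end{pmatrix},$$
padded with zeros if $n>2$. This map sends the unit circle into $\mathcal P$ and the closed unit disc onto a face.

When $n=2$, every crease-free function on $\mathbf S^2$ has the form (6.1). Corollary 4.6 then reduces to the planar case of a theorem of Caffarelli and Crandall [3]: a solution of $\|\nabla u\|=1$ outside a closed $\mathcal H^1$-null set is affine or a cone. Likewise, Theorem 4.5 for $n=2$ is essentially the description of zero-energy states in [8].

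The theorem of [3] holds in all dimensions, but it does not cover $n\ge3$. Even on the matrices of trace zero, the singular set of $\lambda_m$ then has dimension $N-3\ge3$, and the intermediate eigenvalues are neither convex nor concave. Finally, the use of convergent blow-ups to place a set in a Lipschitz graph, at the end of the proof of Theorem 5.2, is familiar in geometric measure theory; compare [5].

*Sharpness of the hypotheses*

The function $\max\{a_{11},a_{22}\}$ has its gradient in $\mathcal P$ off a hyperplane. It is not an eigenvalue function, because its subdifferentials on that hyperplane are segments. So the null set in (iv) cannot be replaced by a set of locally finite $\mathcal H^{N-1}$ measure.

Directional differentiability is also essential. For the Clarke subdifferential this is to be expected from [2]. We show that it remains essential even when the two subdifferentials coincide everywhere.

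Put $r_j=10^{-j}$. For $j=0,1,2,\dots$ in turn, choose a maximal family of open discs of radius $r_j$ in the plane, at distance at least $r_j$ from one another and from all earlier discs. Let $\Gamma$ be the complement of the union of all the discs, and put $u=\operatorname{dist}(\cdot,\Gamma)$. On each disc $u$ is a cone. Both its subdifferentials are therefore a single unit vector away from the centre, and the closed unit disc at the centre.

Now let $y\in\Gamma$. The discs chosen before stage $j$ are at least $10r_j$ apart, so at most one of them is closer to $y$ than $5r_j$. Moving $y$ a distance $2r_j$ directly away from that disc, if there is one, gives a point at distance at least $2r_j$ from all of them. By maximality, some disc of stage $j$ has its centre $c_j$ within $5r_j$ of $y$.

Along a subsequence, $(c_j-y)/r_j$ converges to some vector $c$. For any unit vector $d$ we have $u(c_j)-u(c_j-r_jd)=r_j$. Since $u$ is $1$-Lipschitz,
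$$\frac{u(y+r_j(c-d)+r_jd)-u(y+r_j(c-d))}{r_j}\to1 .$$
Hence $u^\diamond(y;d)=u^\circ(y;d)=1$, and both subdifferentials at $y$ are the closed unit disc.

For the corresponding function (6.1), the sets $\partial^\diamond f(A)$ and $\partial^{\rm cl}f(A)$ are thus the same face at every $A$. Yet $f$ is nondifferentiable on a set of positive $\mathcal H^{N-1}$ measure, so it is not an eigenvalue function.

*A converse to the noncrossing rule*

The eigenvalues of $A$ are the critical values of $x^TAx$ on the unit sphere. By the noncrossing rule [16], they are smooth outside a set of codimension two. Our last result shows that any even, nonquadratic $C^2$ perturbation destroys this property. It applies to every locally Lipschitz branch of critical values, for example to each Lusternik-Schnirelmann minimax value.

**Corollary 6.2.** *Let $\phi$ be an even $C^2$ function on the unit sphere of $\mathbf R^n$. Let $f:\mathbf S^n\to\mathbf R$ be locally Lipschitz, and suppose each $f(A)$ is a critical value of $x\mapsto x^TAx+\phi(x)$ on the sphere. If $f$ is $C^1$ outside a closed $\mathcal H^{N-1}$-null set, then $\phi(x)=x^TBx$ and $f(A)=\lambda_m(A+B)$ for some $B\in\mathbf S^n$ and some $m$.*

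**Proof:** With $\nabla\phi$ denoting the spherical gradient, the criticality condition is
$$2(I-xx^T)Ax+\nabla\phi(x)=0. \tag{6.3}$$
The map $A\mapsto(I-xx^T)Ax$ is onto $x^\perp$, so the solutions $(A,x)$ form a $C^1$ manifold of dimension $N$. Its projection to $\mathbf S^n$ is proper, and by Sard's theorem the regular values form a dense open set.

Near a regular value, the critical points are given by finitely many $C^1$ maps $x_j(A)$. The corresponding critical values $c_j(A)$ have gradients $x_jx_j^T$. The closed sets $\{f=c_j\}$ cover this neighbourhood, so their interiors have dense union. Thus, for a dense set of $A$, there is a solution $x$ of (6.3) with
$$f(A)=x^TAx+\phi(x),\qquad\nabla f(A)=xx^T. \tag{6.4}$$
By continuity of the gradient off the exceptional set, $f$ is crease-free. Hence $f(A)=\lambda_m(V^TAV+B)$ by Corollary 4.6. By continuity again, (6.3) and (6.4) hold, for a suitable $x$, at every $A$ with $\gamma_f(A)>0$.

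Suppose some unit vector $z$ is orthogonal to the range of $V$. Adding $t(zx^T+xz^T)$ to such a matrix $A$ leaves $V^TAV$ unchanged, and hence also the gradient $xx^T$. But it adds $t$ to $z^TAx$, whereas (6.3) bounds $|z^TAx|$ independently of $A$. This contradiction shows that $V$ is orthogonal, so after conjugating $B$ we may take $V=I$.

Every unit vector $x$ spans $\mathbf E_m(A+B)$ for some $A$. For that $A$, equation (6.4) and the evenness of $\phi$ give $\phi(x)=x^TBx$. □
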